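# Constant-Depth ReduNet via Dithered Hyperspherical Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

ReduNet is a white-box network whose layers are ascent steps for the maximal coding rate reduction (MCR²) objective. Its hyperspherical variant, LA-ReduNet, has been observed to need only a few dozen layers. We prove that a constant number of layers suffices to separate the classes, provided that a small Gaussian dither is added to the layer matrices. For every labelled data set, the network brings the classes within mean squared distance $\delta$ of mutually orthogonal subspaces, apart from a shared subspace that occupies a fraction $\delta$ of the dimensions. The depth is polynomial in $1/\delta$ and the fixed parameters of the network. It does not depend on the data, the sample size or the feature dimension, once the dimension exceeds a constant. With larger class regularizers, enough samples and a per-sample dither, the shared subspace disappears, and each class can be made nearly isotropic on its own subspace. Without dither there is no data-independent depth bound, and with a fixed step size the depth of ReduNet grows linearly with the number of samples per dimension.

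## 1. Introduction

White-box networks are derived from an objective, so that every layer has a known purpose. A central example is ReduNet [1], which unrolls projected gradient ascent on the MCR² objective [2]. The objective is designed to send $k$ classes of unit vectors in $\mathbb R^n$ to mutually orthogonal subspaces and to spread each class evenly over its subspace. Every layer stores $k+1$ matrices of size $n\times n$, so the cost of the network is governed by its depth.

Huang, Yan, Dai and Tang added adaptive regularizers to the objective [3]. They then replaced the gradient step by a normalized rotation of each sample [4]. The resulting network, LA-ReduNet, stabilizes the objective in about 35 layers on each of three data sets, where ReduNet takes about 1000. Their theorem shows that the update terminates under a threshold condition, but it does not describe the features at termination. Their experiments raise the question studied here: *is there a number of layers that separates the classes, whatever the data, the dimension $n$ and the sample size $m$?*

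Two lines of earlier work bear on this question. The first concerns the geometry of MCR². Its global maximizers under rank constraints are described in [1, 2]. Wang et al. [5] replace the norm constraints by a penalty and show that every critical point with non-orthogonal classes is a strict saddle. For the same penalized problem, Wang, Chen, Liu and Jiang [6] prove local linear convergence, which begins after an unspecified number of iterations.

The second line concerns escape from saddle points. The bounds of Jin et al. [7] depend on the Lipschitz constant of the Hessian and, logarithmically, on the dimension. Sellke [8] obtains a dimension-free time for Langevin dynamics on a sphere, when the third derivative is suitably bounded and a constant fraction of all directions is unstable. These conditions fail for MCR². On the natural scale its third derivative can be of order $\sqrt n$, and the unstable directions of a saddle may span only $O(kn^2)$ of the $nm$ dimensions.

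We answer the question affirmatively for layers that carry a Gaussian dither. Our contributions are as follows.

1. For arbitrary data, a number of layers independent of $n$ and $m$ makes the classes nearly orthogonal outside a subspace of dimension $\delta n$ (Theorem 1). The result covers the original MCR² objective, the unit-norm constraints, and the normalization, threshold and adaptive step of LA-ReduNet. To our knowledge, it is the first dimension-free depth bound for a network of this type.

2. With large class regularizers and a per-sample dither, no exceptional subspace is needed. The features then approach the geometry that MCR² is designed to produce (Theorem 2).

3. The proofs rest on two estimates. The first is a dimension-free inequality that turns class overlap into positive curvature, a quantitative and constrained counterpart of the saddle theorem of [5]. The second is an escape estimate that needs neither isotropic noise nor a dimension-free Lipschitz bound on the Hessian.

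The escape estimate borrows three ideas. A trajectory that gains little objective value cannot move far [7]. The noise only needs energy along the unstable directions [9]. Many unstable directions together allow a dimension-free escape time [8].

Section 2 recalls the networks. Section 3 introduces the dithered layer and proves the depth bounds. Section 4 gives lower bounds, and Section 5 discusses the scope of the results.

## 2. Preliminaries

### 2.1 The MCR² Objective and ReduNet

Let $Z=[z_1,\dots,z_m]\in\mathbb R^{n\times m}$ have unit columns. Sample $i$ belongs to class $j(i)\in\{1,\dots,k\}$, where $k\ge2$. The $m_j$ columns of class $j$ form $Z_j$, and $\pi_j=m_j/m$. For a square matrix of any size, write $\overline{\mathrm{tr}}=\frac1n\mathrm{tr}$. Put
$$S_j=\frac nm Z_jZ_j^{\mathsf T},\qquad S=\sum_jS_j,\qquad\text{so that}\qquad \overline{\mathrm{tr}}\,S_j=\pi_j,\quad \overline{\mathrm{tr}}\,S=1 .$$
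With precision $\epsilon$ and regularizers $\alpha,\alpha_j>0$, the objective of [3, 4] is
$$\Delta R=\frac12\log\det\Big(\alpha I+\frac{S}{\epsilon^2}\Big)-\sum_j\frac{\pi_j}2\log\det\Big(\alpha_jI+\frac{S_j}{\pi_j\epsilon^2}\Big).$$
The original MCR² objective is the case $\alpha=\alpha_j=1$. Set $a=\alpha\epsilon^2$, $b_j=\alpha_j\epsilon^2$ and $\mathbf a=(a,b_1,\dots,b_k)$. The objective per dimension is
$$f=\frac{\Delta R}n=\frac12\overline{\mathrm{tr}}\log(aI+S)-\sum_j\frac{\pi_j}2\overline{\mathrm{tr}}\log\Big(b_jI+\frac{S_j}{\pi_j}\Big).\tag{1}$$
Define
$$R=(aI+S)^{-1},\qquad R_j=(\pi_jb_jI+S_j)^{-1},\qquad P_j=S_jR_j,\qquad M_j=R-\pi_jR_j .$$
The matrix $P_j$ is a soft projection onto the span of class $j$. The expansion and compression operators of [1, 4] satisfy $E-C_j=\frac nmM_j$. A ReduNet layer with step size $\eta$ replaces $z_i$ by the normalization of $z_i+\eta\frac nmM_{j(i)}z_i$.

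### 2.2 The LA-ReduNet Layer

Given a unit vector $z$ and a direction $h$, let $h_{\rm T}=h-(h^{\mathsf T}z)z$. The update of [4] leaves $z$ unchanged if $\|h_{\rm T}\|_2\le\tau$. Otherwise it returns
$$z^+=\frac{1-t^2}{1+t^2}\,z+\frac{2t}{1+t^2}\,\frac{h_{\rm T}}{\|h_{\rm T}\|_2},\qquad t=t_0\Big(1+\beta-\beta\frac{|h^{\mathsf T}z|}{\|h\|_2}\Big).\tag{2}$$
LA-ReduNet applies (2) to each $z_i$ with $h=M_{j(i)}z_i$. In this normalization, $\tau$ is $m/n$ times the threshold of [4].

### 2.3 Notation

On $\mathbb R^{n\times m}$ we use the inner product $\langle U,V\rangle=\frac1m\mathrm{tr}(U^{\mathsf T}V)$ and its norm $\|\cdot\|$. Gradients, Hessians and covariance operators refer to this inner product. Write $\hat V=\sqrt{n/m}\,V$ and $Y=\hat Z$, so that $S_j=Y_jY_j^{\mathsf T}$. For any matrix $F$, let $|F|^2=\overline{\mathrm{tr}}(F^{\mathsf T}F)$. Then $\|V\|=|\hat V|$.

The gradient of $f$ is $\nabla f=(M_jZ_j)_j$. Its radial and tangential parts are
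$$\lambda_i=z_i^{\mathsf T}M_{j(i)}z_i,\qquad g_i=M_{j(i)}z_i-\lambda_iz_i .$$
Let $\Lambda=\mathrm{diag}(\lambda_i)$ and $G=[g_1,\dots,g_m]$. The Hessian of the Lagrangian is the self-adjoint operator
$$HV=\nabla^2f(Z)V-V\Lambda .$$

## 3. Dithered LA-ReduNet

### 3.1 The Dithered Update

At every layer, draw fresh matrices $W_1,\dots,W_k\in\mathbb R^{n\times n}$ and vectors $w_1,\dots,w_m\in\mathbb R^n$ with independent $N(0,1/n)$ entries. Fix $\sigma>0$ and $\zeta\in\{0,1\}$. The *dithered layer* applies (2) to each $z_i$ with
$$h_i=M_{j(i)}z_i+\sigma\xi_i,\qquad \xi_i=\frac{W_{j(i)}z_i+\zeta w_i}{\sqrt{1+\zeta}} .\tag{3}$$
Write $\Xi=[\xi_1,\dots,\xi_m]$. For $\zeta=0$, this is an ordinary LA-ReduNet layer with perturbed matrices $C_j$, and it needs no extra storage. For $\zeta=1$, each sample is also perturbed separately.

All results of this section hold equally for the dithered ReduNet layer, which replaces $z_i$ by the normalization of $z_i+t_0h_i$. Its step size is $\eta=t_0m/n$.

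A *state* is a pair $(Z,\mathbf a)$, and $(Z^{(\ell)},\mathbf a^{(\ell)})$ is the state after $\ell$ layers. One number $B\ge2$ bounds all fixed parameters.

**Assumption 1.** We have $\pi_j\ge1/B$, $0\le\beta\le B$, $\sigma\in[1/B,B]$ and $0\le\tau\le\sigma/2$. The regularizers $\mathbf a^{(\ell)}\in[1/B,B]^{k+1}$ are chosen by any rule that uses only the past, and they satisfy
$$\sum_{\ell\ge0}\|\mathbf a^{(\ell+1)}-\mathbf a^{(\ell)}\|_\infty\le B .$$

Constant regularizers are allowed. So is the adaptive rule of [3, 4], if it is given a positive floor and is frozen when its variation budget is spent.

**Definition 1.** The matrix $Z$ is *$\delta$-separated* if there are mutually orthogonal subspaces $\mathcal V_1,\dots,\mathcal V_k$ and a subspace $\mathcal V_0$ with $\dim\mathcal V_0\le\delta n$ such that
$$\frac1m\sum_i\mathrm{dist}^2\big(z_i,\ \mathcal V_{j(i)}+\mathcal V_0\big)\le\delta .$$

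By the inequalities of Fischer and Jensen, such a subspace $\mathcal V_0$ contributes at most $\frac{\delta n}2\log(1+\frac1{a\delta})$ to the coding rate $\frac12\log\det(I+S/a)$. It is therefore small on the scale of the objective.

Throughout the paper, $C\ge1$ and $1/c\ge1$ denote quantities bounded by absolute powers of $B$. They may change from line to line. In this section and the appendices, Assumption 1 holds, $t_0\le1$ and $n\ge t_0^{-2}$. We put
$$u=t_0^{1/100},\qquad N=\lceil u^{-101}\rceil,\qquad L=\lceil u^{-199}\rceil=\lceil t_0^{-1.99}\rceil .$$

### 3.2 Curvature and Escape Analysis

In high dimension, the dither makes the normalization in (2) predictable. Define
$$\varphi(\lambda,x)=\frac{2}{\sqrt{x^2+\sigma^2}}\Big(1+\beta-\frac{\beta|\lambda|}{\sqrt{\lambda^2+x^2+\sigma^2}}\Big),\qquad d_i=\varphi(\lambda_i,\|g_i\|_2),\qquad D=\mathrm{diag}(d_i).$$
For the ReduNet layer, take $\varphi\equiv1$. Since $\|M_j\|_{\rm op}\le B$, only arguments with $|\lambda|,x\le B$ occur. There $\varphi$ is $C$-Lipschitz and $c\le\varphi\le C$. Define the *cost* of layer $\ell$ as
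$$\mathcal C_\ell=t_0\|G^{(\ell)}\|^2+\|\mathbf a^{(\ell+1)}-\mathbf a^{(\ell)}\|_\infty .$$

**Proposition 1.** *Every layer satisfies*
$$Z^+=Z+t_0(G+\sigma\Xi)D+e,\qquad \mathbb E\big[\|e\|^2\mid\text{past}\big]\le Ct_0^4 .\tag{4}$$
*Moreover, $\mathbb E\sum_{\ell<2L}\mathcal C_\ell\le C$. If the regularizers are constant, then*
$$\mathbb E\max_{\ell\le\ell'\le L}\big(f(Z^{(\ell)})-f(Z^{(\ell')})\big)\le C\sqrt u .\tag{5}$$

After a rescaling by $D^{1/2}$, the linear part of (4) is the self-adjoint operator
$$AV=H(VD^{1/2})\,D^{1/2}.$$
For an orthogonal projection $\Pi\in\mathbb R^{m\times m}$, let $\mathcal PV=V\Pi$.

**Definition 2.** A state is *$\nu$-unstable* if there are a centered Gaussian matrix $X\in\mathbb R^{n\times m}$, an orthogonal projection $\Pi$ and a number $p\ge n$ with the following properties.

- (U1) $\mathrm{Cov}\,X\preceq\mathrm{Cov}\,\Xi$.
- (U2) $\mathrm{Cov}\,X\preceq\dfrac{u^{-22}}{np}\,\mathrm{Id}$, and $\Pi_{ii}\le p/m$ for all $i$.
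- (U3) $\|(\mathrm{Id}-\mathcal P)A\mathcal P\|_{\rm op}\le u^4$.
- (U4) $\mathbb E\langle X',AX'\rangle\ge\nu$, where $X'=XD^{1/2}\Pi$.

In words, a part of the dither is spread over an almost invariant subspace of $A$ and sees positive curvature there.

We measure overlap between classes, and lack of spread within them, by
$$\omega=\max_{j\ne l}\overline{\mathrm{tr}}(P_jP_l),\qquad \chi=\frac1m\sum_i\Big(\overline{\mathrm{tr}}\,M_{j(i)}-\lambda_i-\frac{2n}{ma^2}\Big)_+ .$$
In the next two propositions, $0<\nu\le1$ and $u\le(\nu/B)^{C_1}$, where $C_1$ is a sufficiently large absolute constant.

**Proposition 2.** *A state is $c\nu^8$-unstable in each of the following cases:*

1. *$\omega>\nu$ and $\|G\|\le u$;*
2. *$\chi>\nu$, $\zeta=1$ and $m\ge n/B$.*

**Proposition 3.** *If the state after $\ell$ layers is $\nu$-unstable, then*
$$\mathbb E\Big[\sum_{s<N}\mathcal C_{\ell+s}\ \Big|\ \text{past}\Big]\ge u^{97}.$$

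The last proposition converts small values of $\omega$ and $\chi$ into geometry. Write $P_{\mathcal V}$ for the projection onto $\mathcal V$ and $\|\cdot\|_*$ for the nuclear norm. Put
$$\kappa=(1+a)\Big(\max_j\frac1{b_j}+\frac{2n}{ma^2}\Big).$$

**Proposition 4.** *Let $0<\nu\le1$ and $\omega\le\nu$. Then $Z$ is $C\nu^{1/4}$-separated. Suppose also that $\chi\le\nu$, $\|G\|\le\nu$ and $\kappa\le1-1/B$. Then there is an orthogonal decomposition $\mathbb R^n=\bigoplus_j\mathcal V_j$ with*
$$\frac1m\sum_i\mathrm{dist}^2(z_i,\mathcal V_{j(i)})\le C\nu^{1/4},\qquad \frac1n\sum_j\|S_j-P_{\mathcal V_j}\|_*\le C\nu^{1/8}+\sqrt{(1+a)\kappa}.$$

Propositions 1–4 are proved in Appendices B, D, E and F, respectively.

### 3.3 Constant Depth

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, and let*
$$0<\delta\le\tfrac12,\qquad t_0\le(\delta/B)^{C_0},\qquad n\ge t_0^{-2},\qquad L=\lceil t_0^{-1.99}\rceil .$$
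*For every $m$, every input $Z^{(0)}$ and either value of $\zeta$, the following statements hold with probability at least $1-\delta$.*

1. *For at least $(1-\delta)L$ of the layers $\ell<L$, the matrix $Z^{(\ell)}$ is $\delta$-separated and $\|G^{(\ell)}\|\le\delta$.*
2. *If the regularizers are constant, then $\Delta R(Z^{(\ell')})\ge\Delta R(Z^{(\ell)})-\delta n$ for all $\ell\le\ell'\le L$.*

**Theorem 2.** *In the setting of Theorem 1, suppose that $\zeta=1$ and that $\kappa\le1-1/B$ at every layer. With probability at least $1-\delta$, at least $(1-\delta)L$ of the layers $\ell<L$ admit an orthogonal decomposition $\mathbb R^n=\bigoplus_j\mathcal V_j$ such that*
$$\frac1m\sum_i\mathrm{dist}^2(z_i,\mathcal V_{j(i)})\le\delta,\qquad \frac1n\sum_j\|S_j-P_{\mathcal V_j}\|_*\le\delta+\sqrt{(1+a)\kappa}.$$

*Proof of Theorems 1 and 2.* Choose $\nu=c\delta^8$ so that the terms $C\nu^{1/4}$ and $C\nu^{1/8}$ in Proposition 4 are at most $\delta$. For large $C_0$ we have $u\le\nu$, Proposition 2 applies with this $\nu$, and Proposition 3 applies with $c\nu^8$ in place of $\nu$.

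Call a layer *bad* if $\|G\|>u$ or $\omega>\nu$. For Theorem 2, also call it bad if $\chi>\nu$. In that case $\kappa<1$ gives $m>2n/a\ge n/B$, as Proposition 2 requires. By Proposition 4, every layer that is not bad has the asserted properties.

A layer with $\|G\|>u$ costs more than $u^{102}$. By Proposition 1, the expected number of such layers is at most $Cu^{-102}$.

Every other bad layer is unstable by Proposition 2. By Proposition 3, the window of $N$ layers that starts there has conditional expected cost at least $u^{97}$. Each layer lies in at most $N$ windows, and $N\le L$. So the expected number of these bad layers is at most
$$u^{-97}N\,\mathbb E\sum_{\ell<2L}\mathcal C_\ell\le Cu^{-198}\le CuL .$$

By Markov's inequality, there are more than $\delta L$ bad layers with probability at most $Cu/\delta$. By (5), statement 2 of Theorem 1 fails with probability at most $C\sqrt u/\delta$. For large $C_0$, each probability is at most $\delta/2$. ∎

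Taking $t_0=(\delta/B)^{C_0}$ gives depth at most $\lceil(B/\delta)^{2C_0}\rceil$. For fixed $B$ and $\delta$, the network therefore stores $O(n^2)$ parameters, however many samples there are. Since $\|G\|$, $\omega$ and $\chi$ can be computed from the current features, construction can stop at the first layer that is not bad.

The dither does not separate the classes by itself. Over all $L$ layers, the terms $t_0\sigma\Xi D+e$ in (4) add up to a mean squared displacement of at most $C(Lt_0^2+L^2t_0^4)\le Cu$. The rest of the motion comes from the gradient.

In Theorem 2, $\kappa$ is small when the $\alpha_j$ and $m/n$ are large constants. Class $j$ is then nearly isotropic on a subspace of dimension close to $\pi_jn$. This holds for every input, including inputs in which all classes coincide.

## 4. Lower Bounds

The next proposition shows why Theorem 1 needs the step scaling, the dither and the subspace $\mathcal V_0$.

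**Proposition 5.** *Let the regularizers lie in $[1/B,B]$.*

1. *Suppose that $Z^{(0)}$ is not $4\delta$-separated. Then undithered ReduNet with step size $\eta$ needs at least $\sqrt\delta\,m/(2B\eta n)$ layers to reach a $\delta$-separated matrix.*
2. *Without dither, there are inputs that no layer of ReduNet or LA-ReduNet makes $\delta$-separated, for any $\delta<1/4$.*
3. *In the setting of Theorem 1 with $\zeta=0$, if all input samples are equal, then $\mathbb E\max_{\ell\le L}\|Z^{(\ell)}-Z^{(0)}\|^2\le Cu$.*

*Proof.* (1) A layer moves each sample by at most $2B\eta n/m$. If the total movement is at most $\sqrt\delta$ and the output is $\delta$-separated, the triangle inequality shows that the input is $4\delta$-separated.

(2) Let every class consist of the same number of copies of the standard basis. Each $M_j$ is then a multiple of $I$, so the input is a fixed point. For any subspaces as in Definition 1, the mean squared distance is at least $1-1/k-\delta>\delta$.

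(3) Each class remains a single point. Since $\|M_jY_j\|_{\rm op}\le C$, we have $\|g_i\|_2\le C/\sqrt n\le Ct_0$. Summing (4) and applying Doob's inequality gives the bound $C(L^2t_0^4+Lt_0^2)\le Cu$. ∎

Thus the depth of ReduNet with a fixed $\eta$ is at least of order $m/n$, while the depth of the dithered hyperspherical network is bounded. Dithered ReduNet with $\eta=t_0m/n$ also has bounded depth. The normalization in (2) selects this scale automatically.

## 5. Conclusions and Discussions

We have shown that dithered rate-reduction layers separate arbitrary data at a depth independent of the dimension and the sample size. With sufficiently large class regularizers and enough samples, they also make each class nearly isotropic.

The results have four limits. The exponent $C_0$ is large and has not been optimized, so the theorems do not predict the figure of 35 layers in [4]. They concern training features, and not the estimated memberships used at test time. The adaptive rule for $\alpha$ and $\alpha_j$ is covered only with a floor and a variation budget. Finally, Theorem 2 requires $\alpha_j\epsilon^2>1+\alpha\epsilon^2$, which lies outside the range used in [3, 4].

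# Appendices

Appendices A and C contain two supporting lemmas. We repeatedly use the bounds
$$\|R\|_{\rm op},\ \|RY\|_{\rm op},\ \|R_j\|_{\rm op},\ \|R_jY_j\|_{\rm op}\le C,\qquad \|P_j\|_{\rm op},\ \|Y_j^{\mathsf T}R_jY_j\|_{\rm op}\le1,$$
which follow from the singular value decomposition. No bound on $\|Y\|_{\rm op}$ is used.

## Appendix A. Dimension-Free Smoothness

**Lemma 1.** *For all $Z,\Delta,V\in\mathbb R^{n\times m}$, we have $\|\nabla^2f(Z)\|_{\rm op}\le C$ and*
$$\big|\langle V,\ \nabla f(Z+\Delta)-\nabla f(Z)-\nabla^2f(Z)\Delta\rangle\big|\le C\|\hat V\|_{\rm op}\|\Delta\|^2 .\tag{6}$$
*If $Z$ has unit columns, then $|f|\le C$, and both $f$ and $M_j$ (in operator norm) are $C$-Lipschitz in $\mathbf a$.*

*Proof.* For a matrix $U$, let $\mathbf U=\begin{pmatrix}0&U\\U^{\mathsf T}&0\end{pmatrix}$. The nonzero eigenvalues of $\mathbf Y$ are the nonzero singular values of $Y$ and their negatives. Hence
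$$\det(I+YY^{\mathsf T}/a)=\det(I+\mathrm i\mathbf Y/\sqrt a).$$
The matrix $\mathbf R=(I+\mathrm i\mathbf Y/\sqrt a)^{-1}$ has operator norm at most 1.

The derivative of order $q$ of the log-determinant, in directions $U_1,\dots,U_q$, is a sum of $(q-1)!$ terms. Each has modulus $a^{-q/2}|\mathrm{tr}(\mathbf R\mathbf U_1\cdots\mathbf R\mathbf U_q)|$, up to the order of the $\mathbf U$'s. After division by $n$, the second derivative is therefore at most $C|U_1||U_2|$, and the third is at most $C\|U_1\|_{\rm op}|U_2||U_3|$.

The class terms have the same form, with $\pi_jb_j$ in place of $a$. This proves the Hessian bound, and Taylor's formula gives (6).

Jensen's inequality gives $\log a\le\overline{\mathrm{tr}}\log(aI+S)\le\log(a+1)$, and likewise for the class terms. The Lipschitz bounds follow by differentiating in $\mathbf a$. ∎

In particular, $\|H\|_{\rm op}$ and $\|A\|_{\rm op}$ are at most $C$.

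## Appendix B. Proof of Proposition 1

Fix a sample and drop its index. Given the past, $\xi\sim N(0,I/n)$. Put
$$\vartheta=|\xi^{\mathsf T}z|+|\xi^{\mathsf T}g|+\big|\|\xi\|_2^2-1\big|,\qquad\text{so that}\qquad \mathbb E\vartheta^2\le C/n\le Ct_0^2 .$$
We have $h^{\mathsf T}z=\lambda+\sigma\xi^{\mathsf T}z$ and $h_{\rm T}=g+\sigma\xi-\sigma(\xi^{\mathsf T}z)z$.

Suppose first that $\vartheta\le c$, with $c$ small. Then $\|h_{\rm T}\|_2^2$ is within $C\vartheta$ of $\|g\|_2^2+\sigma^2$. It follows that $\|h_{\rm T}\|_2>\sigma/2\ge\tau$ and
$$\big|\,2t/\|h_{\rm T}\|_2-t_0d\,\big|\le Ct_0\vartheta .$$
By (2), $z^+-z$ is within $2t^2$ of $2t\,h_{\rm T}/\|h_{\rm T}\|_2$. So this sample's column of $e$ has norm at most $C(t_0\vartheta+t_0^2)$.

If $\vartheta>c$, the column has norm at most $Ct_0(1+\|\xi\|_2)\le Ct_0\vartheta$. This proves (4) for the layer (2). For the ReduNet layer, (4) follows from $\|z^+-z-t_0h_{\rm T}\|_2\le Ct_0^2\|h\|_2^2$.

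Next, $\langle\nabla f,GD\rangle=\langle G,GD\rangle\ge c\|G\|^2$. Hence Lemma 1 and (4) give
$$f(Z^{(\ell+1)};\mathbf a^{(\ell)})-f(Z^{(\ell)};\mathbf a^{(\ell)})\ge ct_0\|G^{(\ell)}\|^2+\mu_\ell-\varepsilon_\ell .\tag{7}$$
Here $\mu_\ell=t_0\sigma\langle\nabla f,\Xi D\rangle$ is a martingale difference with $\mathbb E\mu_\ell^2\le Ct_0^2$. The error satisfies $\varepsilon_\ell\ge0$ and $\mathbb E\varepsilon_\ell\le Ct_0^2$.

Sum (7) over $\ell<2L$ and take expectations. We have $|f|\le C$ and $Lt_0^2\le2u$, and all changes of $\mathbf a$ together alter $f$ by at most $C$. This gives $\mathbb E\sum_{\ell<2L}\mathcal C_\ell\le C$.

For constant regularizers, (7) and Doob's inequality bound the left side of (5) by $C(t_0\sqrt L+Lt_0^2)\le C\sqrt u$. ∎

## Appendix C. Positive Curvature of Overlapping Classes

We construct a random direction that exchanges covariance between classes 1 and 2 and leaves $S$ unchanged to first order.

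Divide $(0,1/a]$ into $J$ intervals of equal length, and let $Q_1,\dots,Q_J$ be the corresponding spectral projections of $R$. Let $W$ be an $n\times n$ matrix with independent $N(0,1/n)$ entries. Put
$$\Omega=\sum_{\iota=1}^J\gamma_\iota Q_\iota WQ_\iota,\qquad \gamma_\iota=\big(\overline{\mathrm{tr}}\,Q_\iota+1/J\big)^{-1/2}.$$
The summands are independent, and $\Omega^{\mathsf T}$ has the same law as $\Omega$. Since $\mathbb E\,W^{\mathsf T}Q_\iota W=(\overline{\mathrm{tr}}\,Q_\iota)I$, we have
$$\mathbb E\,\Omega^{\mathsf T}\Omega\preceq I,\qquad \mathbb E\,\Omega\Omega^{\mathsf T}\preceq I,\qquad \mathbb E\,|[R,\Omega]|^2\le(aJ)^{-2},\qquad |\Omega|\le\sqrt J\,|W| .\tag{8}$$
The third bound is checked entrywise in an eigenbasis of $R$.

Define $V$ by $V_j=T_jZ_j$, where
$$T_1=P_2\Omega R_1,\qquad T_2=-P_1\Omega^{\mathsf T}R_2,\qquad T_j=0\quad(j>2).$$

**Lemma 2.** *We have $\mathbb E\|V\|^2\le C$ and*
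$$\mathbb E\langle V,HV\rangle\ge\tfrac12\big(\overline{\mathrm{tr}}(P_1P_2)\big)^4-C\big(\|G\|+1/J\big).$$

*Proof.* The first claim follows from (8).

*Step 1: the Hessian.* Let $U=\hat V$, $\dot S=UY^{\mathsf T}+YU^{\mathsf T}$ and $\tilde R_j=(\pi_jb_jI+Y_j^{\mathsf T}Y_j)^{-1}$. In the class terms of (1), replacing $Y_jY_j^{\mathsf T}$ by $Y_j^{\mathsf T}Y_j$ only adds a constant. Differentiating twice then gives
$$\langle V,HV\rangle=\sum_j\overline{\mathrm{tr}}\big(U_j^{\mathsf T}(RU_j-U_jO_j)\big)-\frac12|R^{1/2}\dot SR^{1/2}|^2+\sum_j\frac{\pi_j}2\big|\tilde R_j^{1/2}(U_j^{\mathsf T}Y_j+Y_j^{\mathsf T}U_j)\tilde R_j^{1/2}\big|^2,$$
where $O_j=\pi_j\tilde R_j+\Lambda_j$ is symmetric.

For our direction, $\sum_jT_jS_j=P_2\Omega P_1-P_1\Omega^{\mathsf T}P_2$ is antisymmetric, so $\dot S=0$. We also have $\hat G_j=RY_j-Y_jO_j$ and $Y_j\tilde R_jY_j^{\mathsf T}=P_j$. Therefore
$$\langle V,HV\rangle=\sum_j\overline{\mathrm{tr}}\big(U_j^{\mathsf T}([R,T_j]Y_j+T_j\hat G_j)\big)+\sum_j\frac{\pi_j}2\big|P_j^{1/2}(T_j+T_j^{\mathsf T})P_j^{1/2}\big|^2 .\tag{9}$$

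*Step 2: the first sum is small.* The formula for $\hat G_j$ gives $[R,S_j]=\hat G_jY_j^{\mathsf T}-Y_j\hat G_j^{\mathsf T}$. Moreover, $[R,R_j]=-R_j[R,S_j]R_j$ and $P_j=I-\pi_jb_jR_j$. It follows that
$$|[R,P_j]|+|[R,R_j]Y_j|\le C\|G\| .\tag{10}$$
Now expand
$$[R,T_1]Y_1=[R,P_2]\,\Omega R_1Y_1+P_2[R,\Omega]R_1Y_1+P_2\Omega\,[R,R_1]Y_1 .$$
By (8) and (10), this matrix and $T_1\hat G_1$ have root mean square norm at most $C(\|G\|+1/J)$. The same holds for class 2. By the Cauchy–Schwarz inequality, the first sum in (9) has expectation at least $-C(\|G\|+1/J)$.

*Step 3: the second sum is large.* Keep only the term $j=1$. It equals $\frac{\pi_1}2|K+K^{\mathsf T}|^2$, where
$$K=F\Omega F',\qquad F=P_1^{1/2}P_2,\qquad F'=R_1P_1^{1/2}.$$
For every matrix $O$, we have $\mathbb E\,\mathrm{tr}(WOWO)=\frac1n\mathrm{tr}(O^{\mathsf T}O)\ge0$. Apply this with $O=Q_\iota F'FQ_\iota$ and use independence of the blocks to get $\mathbb E\,\overline{\mathrm{tr}}(K^2)\ge0$. Hence
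$$\mathbb E|K+K^{\mathsf T}|^2\ge2\,\mathbb E|K|^2=2\sum_\iota\gamma_\iota^2|FQ_\iota|^2|Q_\iota F'|^2\ge2\sum_\iota\gamma_\iota^2\big(\overline{\mathrm{tr}}(Q_\iota F'F)\big)^2\ge\big(\overline{\mathrm{tr}}(R_1P_1P_2)\big)^2 .$$
The last step is the Cauchy–Schwarz inequality with $\sum_\iota\gamma_\iota^{-2}=2$.

Finally, $\phi\mapsto\overline{\mathrm{tr}}(\phi(S_1)P_2)$ is a positive functional, and $R_1P_1=S_1R_1^2$. Thus
$$\big(\overline{\mathrm{tr}}(P_1P_2)\big)^2\le\overline{\mathrm{tr}}(S_1P_2)\,\overline{\mathrm{tr}}(R_1P_1P_2)\le\pi_1\,\overline{\mathrm{tr}}(R_1P_1P_2).$$
So the second sum in (9) has expectation at least $(\overline{\mathrm{tr}}(P_1P_2))^4/(2\pi_1)$. ∎

## Appendix D. Proof of Proposition 2

**Case 1.** Relabel the classes so that $\omega=\overline{\mathrm{tr}}(P_1P_2)$. Take $J=\lceil C\nu^{-4}\rceil$ with $C$ large. Lemma 2 then gives $\mathbb E\langle V,HV\rangle\ge\nu^4/4$.

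*The matrix $X$.* Let $\psi(\lambda)=1/\varphi(\lambda,0)$ and $\gamma=c/\sqrt J$. Define $X_j=T_j'Z_j$, where
$$T_1'=\gamma P_2\Omega\,\psi(M_1)R_1,\qquad T_2'=-\gamma P_1\Omega^{\mathsf T}\psi(M_2)R_2,\qquad T_j'=0\quad(j>2).$$
For small $c$, (8) shows that the linear maps $W\mapsto(T_j')_j$ and $W\mapsto\hat X$ have norm at most $1/\sqrt2$ with respect to Frobenius norms. The first bound says that the covariance of $(T'_j)_j$ is dominated by that of $(W_j/\sqrt2)_j$, which gives (U1). The second gives $\mathrm{Cov}\,X\preceq n^{-2}\,\mathrm{Id}$.

The factor $\psi(M_j)$ compensates for the step sizes $D$. To see this, let $F=R_jY_j$. By (10),
$$|M_jF-F\Lambda_j|=\big|[R,R_j]Y_j+R_j\hat G_j\big|\le C\|G\| .$$
Since $\psi$ is $C$-Lipschitz, comparing entries in an eigenbasis of $M_j$ gives $|\psi(M_j)F-F\psi(\Lambda_j)|\le C\|G\|$. Also $|\psi(\lambda_i)d_i-1|\le C\|g_i\|_2$, and the columns of $R_jZ_j$ have norm at most $C$. Thus $|\psi(M_j)FD_j-F|\le C\|G\|$, where $D_j$ is the block of $D$ for class $j$. By (8),
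$$\mathbb E\|XD-\gamma V\|^2\le C\gamma^2\|G\|^2 .\tag{11}$$

*The projection $\Pi$.* Let $\rho=u^5$. Divide the samples into $\Gamma\le C\rho^{-2}$ groups, so that each group lies in one class and both $\lambda_i$ and $d_i$ vary by at most $\rho$ on it. For each group, take the corresponding submatrix of $Y$, and project onto its right singular vectors with singular value at least $\rho/\sqrt\Gamma$. Let $\Pi$ be the direct sum of these projections. Then
$$\|Y(I-\Pi)\|_{\rm op}\le\rho,\qquad \Pi_{ii}\le\frac nm\cdot\frac\Gamma{\rho^2}\le Cu^{-20}\frac nm .$$
So (U2) holds with $p=nu^{-22}$.

*Almost invariance.* For any $U\in\mathbb R^{n\times m}$,
$$HU=(M_jU_j)_j-U\Lambda+(\dot M_jZ_j)_j .$$
Here $\dot M_j=-R\dot SR+\pi_jR_j\dot S_jR_j$ is the derivative of $M_j$ in the direction $U$, and $|\dot M_j|\le C\|U\|$.

Replace $\Lambda$ and $D^{1/2}$ by diagonal matrices that are constant on each group. This changes $A$ by at most $C\rho$, and the new matrices commute with $\Pi$. The first two terms of $H$ then preserve the range of $\mathcal P$. The part of the third term outside this range has norm at most $C\|U\|\,\|Y(I-\Pi)\|_{\rm op}$. Hence $\|(\mathrm{Id}-\mathcal P)A\mathcal P\|_{\rm op}\le C\rho\le u^4$, which is (U3).

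*Curvature.* By (8), $\mathbb E\|X\|^2\le C\gamma^2$ and $\mathbb E\|X(I-\Pi)\|^2\le C\gamma^2\rho^2$. Also $\|[D^{1/2},\Pi]\|_{\rm op}\le C\rho$. Together with (11), these bounds give
$$\mathbb E\|X'D^{1/2}-\gamma V\|^2\le C\gamma^2u^2 .$$
Since $\langle X',AX'\rangle=\langle X'D^{1/2},H(X'D^{1/2})\rangle$, we conclude that
$$\mathbb E\langle X',AX'\rangle\ge\gamma^2(\nu^4/4-Cu)\ge c\nu^8 .$$

**Case 2.** Let $\mathcal I$ be the set of samples that contribute a positive term to $\chi$. Let $X$ have columns $c\,w_i/d_i$ for $i\in\mathcal I$ and zero columns elsewhere. Take $\Pi=I$ and $p=Bm$. For small $c$, (U1) holds and $\mathrm{Cov}\,X\preceq(nm)^{-1}\mathrm{Id}$. Conditions (U2) and (U3) follow at once.

Put $V=XD$. Differentiate (1) twice, and drop the nonnegative terms $\frac{\pi_j}2|R_j^{1/2}\dot S_jR_j^{1/2}|^2$. This gives
$$\langle V,HV\rangle\ge\frac1m\sum_iv_i^{\mathsf T}(M_{j(i)}-\lambda_iI)v_i-2\big|R^{1/2}\hat VY^{\mathsf T}R^{1/2}\big|^2 .$$
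The columns $v_i$ are independent and centered, so
$$\mathbb E\big|R^{1/2}\hat VY^{\mathsf T}R^{1/2}\big|^2=\frac n{m^2}\sum_i\mathbb E(v_i^{\mathsf T}Rv_i)\,z_i^{\mathsf T}Rz_i\le\frac n{ma^2}\,\mathbb E\|V\|^2 .$$
Therefore $\mathbb E\langle X',AX'\rangle=\mathbb E\langle V,HV\rangle\ge c^2\chi\ge c^2\nu^8$. ∎

## Appendix E. Proof of Proposition 3

Condition on the past, and number the layers of the window by $s=0,\dots,N$. Quantities without an index $s$ refer to the initial state. Suppose, for a contradiction, that the expected cost of the window is less than $u^{97}$. Recall that $t_0=u^{100}$ and $1/u\le Nt_0\le2/u$.

*Step 1: the trajectory stays close.* Let $\Delta_s=Z^{(s)}-Z$. Sum (4), using the Cauchy–Schwarz inequality for the drift and orthogonality for the martingale terms. This gives
$$\mathbb E\|\Delta_s\|^2\le C\big(Nt_0u^{97}+Nt_0^2+N^2t_0^4\big)\le Cu^{96}\qquad(s\le N).\tag{12}$$
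Let $\nabla f$ be evaluated with the initial regularizers, and define
$$q_{s,i}=\|(\Delta_s)_i\|_2+\big\|\big(\nabla f(Z^{(s)})-\nabla f(Z)\big)_i\big\|_2+\|g_i^{(s)}\|_2+\|\mathbf a^{(s)}-\mathbf a\|_\infty^{1/2}.$$
Then $q_{s,i}\le C$, and $|\lambda_i^{(s)}-\lambda_i|+|d_i^{(s)}-d_i|\le Cq_{s,i}$. Put $\bar q_s^{\,2}=\mathbb E\frac1m\sum_iq_{s,i}^2$. By (12), Lemma 1 and the assumed bound on the cost,
$$\frac1N\sum_{s<N}\bar q_s^{\,2}\le Cu^{96}.\tag{13}$$

*Step 2: linearization.* Let $\mathcal T_s$ be the Taylor remainder in (6), with $\Delta=\Delta_s$. Define $\mathcal N_s=G^{(s)}D^{(s)}-(G+H\Delta_s)D$. Since $G=\nabla f-Z\Lambda$, we have
$$\mathcal N_s=\mathcal T_sD-Z(\Lambda^{(s)}-\Lambda)D+\mathcal S_s,\tag{14}$$
where
$$\mathcal S_s=G^{(s)}(D^{(s)}-D)-\Delta_s(\Lambda^{(s)}-\Lambda)D+\big(\nabla f(Z^{(s)};\mathbf a^{(s)})-\nabla f(Z^{(s)};\mathbf a)\big)D .$$
Column $i$ of $\mathcal S_s$ has norm at most $Cq_{s,i}^2$.

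Let $\Xi_s^0$ be the dither (3) formed from the Gaussians of layer $s$ and the *initial* features. The $\Xi_s^0$ are independent copies of $\Xi$. The matrices $\mathcal M_s=\Xi^{(s)}D^{(s)}-\Xi_s^0D$ are martingale differences with $\mathbb E\|\mathcal M_s\|^2\le C\bar q_s^{\,2}$. With $\Delta_s'=\Delta_sD^{-1/2}$, equation (4) becomes
$$\Delta'_{s+1}=(\mathrm{Id}+t_0A)\Delta_s'+t_0(G+\sigma\Xi_s^0)D^{1/2}+(t_0\mathcal N_s+t_0\sigma\mathcal M_s+e_s)D^{-1/2}.\tag{15}$$

*Step 3: the unstable part.* Let $\tilde A=\mathcal PA\mathcal P$. Let $\mathcal Q$ be its spectral projection onto $[\mu,\infty)$, where $\mu=c\nu$. By (U1), $\mathbb E\|X'\|^2\le C$. Then (U4) gives $\nu\le C\mu+C\,\mathbb E\|\mathcal QX'\|^2$. For small $c$, it follows that
$$\mathbb E\|\mathcal QX'\|^2\ge c\nu .\tag{16}$$

Put $\mathcal K_s=(\mathrm{Id}+t_0\tilde A)^{-s}\mathcal Q$. These operators are self-adjoint contractions with $\mathcal K_s=\mathcal K_s\mathcal P$. By (U3), $\|\mathcal K_s(A-\tilde A)\|_{\rm op}\le u^4$.

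Apply $\mathcal K_{s+1}$ to (15) and sum over $s<N$. The terms $\mathcal K_s\Delta'_s$ telescope, leaving
$$t_0\sigma\sum_s\mathcal K_{s+1}(\Xi_s^0D^{1/2})=\mathcal E_0+\mathcal E_1-t_0\sum_s\mathcal K_{s+1}(\mathcal N_sD^{-1/2}).\tag{17}$$
Here $\mathcal E_0=-t_0\sum_s\mathcal K_{s+1}(GD^{1/2})$ is deterministic, and
$$\mathcal E_1=\mathcal K_N\Delta_N'-\sum_s\mathcal K_{s+1}\Big(t_0(A-\tilde A)\Delta_s'+(t_0\sigma\mathcal M_s+e_s)D^{-1/2}\Big).$$
By (4), (12), (13) and orthogonality of martingale differences,
$$(\mathbb E\|\mathcal E_1\|^2)^{1/2}\le C\Big(e^{-\mu/(2u)}u^{48}+Nt_0u^{52}+t_0\sqrt N\,u^{48}+Nt_0^2\Big)\le Cu^{51}.\tag{18}$$

*Step 4: a Gaussian test matrix.* By (U1), there is a coupling of $X$ and $\Xi$ in which $\Xi-X$ is centered and independent of $X$. Using fresh randomness, draw $X_s$ from the conditional law of $X$ given $\Xi=\Xi_s^0$. The pairs $(X_s,\Xi_s^0)$ are then independent copies of this coupling. Define
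$$V=t_0\sigma\sum_{s<N}\mathcal K_{s+1}(X_sD^{1/2}),\qquad v^2=\mathbb E\|V\|^2 .$$
For $s\le c/t_0$, we have $\|\mathcal K_sX'\|\ge\frac12\|\mathcal QX'\|$. So (16) gives
$$v^2\ge c\nu t_0=c\nu u^{100}.\tag{19}$$

Take the inner product of (17) with $V$, and then take expectations. The left side becomes $v^2$. The term $\mathcal E_0$ disappears because $V$ is centered. With $V_s=\mathcal K_{s+1}V$, (18) yields
$$v^2\le Cu^{51}v+t_0\sum_s\mathbb E\big|\langle V_s,\mathcal N_sD^{-1/2}\rangle\big| .\tag{20}$$

*Step 5: the nonlinear term.* The matrix $V_s$ is centered Gaussian and satisfies $V_s=V_s\Pi$. By (U2),
$$\mathrm{Cov}\,V_s\preceq CNt_0^2\,\frac{u^{-22}}{np}\,\mathcal P\preceq\frac{u^{76}}{np}\,\mathcal P .$$
The right side is the covariance of $u^{38}\sqrt{m/(np)}\,\mathbf G\Pi$, where $\mathbf G$ is an $n\times m$ standard Gaussian matrix. In law, this matrix is $V_s$ plus an independent centered Gaussian matrix. By Jensen's inequality, every convex function has at least as large a mean at this matrix as at $V_s$.

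We have $\Pi_{ii}\le p/m$, and hence $\mathrm{rank}\,\Pi\le p$. A standard Gaussian $n\times r$ matrix satisfies $\mathbb E\|\cdot\|_{\rm op}^4\le C(n+r)^2$ [10, Theorem 4.4.5]. Since $n\le p$, we obtain, for every $i$,
$$\mathbb E\|\hat V_s\|_{\rm op}^4\le Cu^{152},\qquad \mathbb E\|(V_s)_i\|_2^4\le Cu^{152},\qquad \mathbb E\big(z_i^{\mathsf T}(V_s)_i\big)^2\le u^{76}/n .$$

By (14) and (6),
$$\big|\langle V_s,\mathcal N_sD^{-1/2}\rangle\big|\le C\|\hat V_s\|_{\rm op}\|\Delta_s\|^2+\frac Cm\sum_i\Big(|z_i^{\mathsf T}(V_s)_i|\,q_{s,i}+\|(V_s)_i\|_2\,q_{s,i}^2\Big).$$
Apply Hölder's inequality, using $\|\Delta_s\|\le2$ and $q_{s,i}\le C$. No independence between $V_s$ and the trajectory is needed. The expectation is at most $Cu^{38}\big(\bar q_s^{\,3/2}+\bar q_s/\sqrt n\big)$. By (13) and $n^{-1/2}\le u^{100}$, the last term in (20) is at most
$$CNt_0\,u^{38}\big(u^{72}+u^{148}\big)\le Cu^{109}.$$

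Thus $v^2\le Cu^{51}v+Cu^{109}$, which gives $v^2\le Cu^{102}$. For $u\le(\nu/B)^{C_1}$ with $C_1$ large, this contradicts (19). ∎

## Appendix F. Proof of Proposition 4

*Separation.* Put $\varepsilon=\nu^{1/4}$. Let $\Phi_j$ and $\Phi_j'$ be the spectral projections of $S_j$ onto $[\pi_j\varepsilon,\infty)$ and $(1/\varepsilon,\infty)$, respectively. Let $\mathcal V_0$ be the sum of the ranges of the $\Phi_j'$. Since $\overline{\mathrm{tr}}\,\Phi_j'\le\pi_j\varepsilon$, we have $\dim\mathcal V_0\le\varepsilon n$.

From $\Phi_j\preceq(1+b_j/\varepsilon)P_j$, we get
$$|\Phi_l\Phi_j|^2=\overline{\mathrm{tr}}(\Phi_l\Phi_j)\le C\nu/\varepsilon^2\qquad(l\ne j).$$
Let $\Psi=\sum_jj\,\Phi_j$. Assign each eigenvalue of $\Psi$ to a nearest point of $\{1,\dots,k\}$. Let $\mathcal V_j$ be the sum of the eigenspaces assigned to $j$. These subspaces form an orthogonal decomposition of $\mathbb R^n$. The eigenvalues of $\Psi$ on $\mathcal V_j^\perp$ are at distance at least $1/2$ from $j$. Therefore
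$$|P_{\mathcal V_j^\perp}\Phi_j|^2\le4|(\Psi-jI)\Phi_j|^2=4\Big|\sum_{l\ne j}l\,\Phi_l\Phi_j\Big|^2\le C\nu/\varepsilon^2 .$$

Write $z_i=x_i+y_i$ with $x_i=\Phi'_{j(i)}z_i\in\mathcal V_0$. Since $S_j(I-\Phi_j')\preceq\pi_j\varepsilon I+\Phi_j/\varepsilon$, we obtain
$$\frac1m\sum_i\mathrm{dist}^2(y_i,\mathcal V_{j(i)})=\sum_j\overline{\mathrm{tr}}\big(P_{\mathcal V_j^\perp}S_j(I-\Phi_j')\big)\le\varepsilon+C\nu/\varepsilon^3\le C\varepsilon .\tag{21}$$
This proves the first claim.

*Removing $\mathcal V_0$.* Assume the further hypotheses. Jensen's inequality gives $\overline{\mathrm{tr}}\,R\ge1/(1+a)$, and $\pi_jR_j\preceq I/b_j$. Hence
$$\overline{\mathrm{tr}}\,M_j-\frac{2n}{ma^2}\ge\frac{1-\kappa}{1+a}\ge2c_*,\qquad c_*=\frac1{2B(1+B)} .$$
So the fraction of samples with $\lambda_i<c_*$ is at most $\chi/c_*$.

Next, $Y_j\Lambda_j=M_jY_j-\hat G_j$ and $\|M_jY_j\|_{\rm op}\le C$. It follows that
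$$\frac1m\sum_i\lambda_i^2\|x_i\|_2^2=\sum_j|\Phi_j'Y_j\Lambda_j|^2\le C(\varepsilon+\|G\|^2).$$
These two bounds give $\frac1m\sum_i\|x_i\|_2^2\le C\varepsilon$. With (21), we conclude that
$$\delta_1:=\frac1m\sum_i\mathrm{dist}^2(z_i,\mathcal V_{j(i)})\le C\varepsilon .$$

*Isotropy.* We have $\frac1m\sum_i\lambda_i\le\overline{\mathrm{tr}}(SR)$. The definition of $\chi$ then gives
$$\overline{\mathrm{tr}}\big((I-S)R\big)\le\chi+\frac\kappa{1+a}.$$
Since $(I-S)R=(1+a)R-I$ and $\overline{\mathrm{tr}}(I-S)=0$, we also have $\overline{\mathrm{tr}}((I-S)^2R)=(1+a)\,\overline{\mathrm{tr}}((I-S)R)$. By the Cauchy–Schwarz inequality,
$$\frac1n\|S-I\|_*\le\Big(\overline{\mathrm{tr}}\big((I-S)^2R\big)\ \overline{\mathrm{tr}}(aI+S)\Big)^{1/2}\le C\sqrt\chi+\sqrt{(1+a)\kappa}.$$

Finally, let $S_j'=P_{\mathcal V_j}S_jP_{\mathcal V_j}$. Then
$$\frac1n\sum_j\|S_j-S_j'\|_*\le2\sum_j|P_{\mathcal V_j^\perp}Y_j|\,|Y_j|\le2\sqrt{\delta_1}.$$
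The subspaces $\mathcal V_j$ are mutually orthogonal and span $\mathbb R^n$, so $\sum_j\|S_j'-P_{\mathcal V_j}\|_*=\|\sum_jS_j'-I\|_*$. Two applications of the triangle inequality give
$$\frac1n\sum_j\|S_j-P_{\mathcal V_j}\|_*\le4\sqrt{\delta_1}+\frac1n\|S-I\|_*\le C\nu^{1/8}+\sqrt{(1+a)\kappa}.\qquad∎$$
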